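# Learning a Graphical Model at the Cost of an Independence Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to recover the graph of a pairwise Markov random field whose variables take many values. Suppose there are $p$ variables, every edge has root-mean-square strength at least $\alpha$, and the error probability is $\delta$. Write $L=\log(p/\delta)$. For models of bounded width, the minimax sample size is of order $(k\sqrt L+L)/\alpha^2$ on an alphabet of size $k$, and of order $(\alpha^{-1/s}\sqrt L+L)/\alpha^2$ for $s$-Hölder potentials on the unit interval. The first bound is linear in $k$, although one edge has about $k^2$ parameters and the best earlier guarantees known to us are quartic. The second holds for every $s>0$ and is attained in polynomial time. The first is attained in polynomial time for every fixed $\alpha$, and for all $\alpha$ under a bound on the factorization norms of the potentials.

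## 1. Scores for Edges of a Pairwise Model

We study graph recovery from $N$ independent copies of a vector $(X_1,\dots,X_p)\in\Omega^p$. The state space $\Omega$ is either $\{1,\dots,k\}$, with $k\ge2$, or $[0,1]$. All densities, integrals, inner products and $L^q$ norms refer to the uniform probability measure. The vector has density proportional to

$$\exp\Big(\sum_i\phi_i(x_i)+\sum_{i<j}\phi_{ij}(x_i,x_j)\Big),\tag{1.1}$$

and we put $\phi_{ji}(y,x)=\phi_{ij}(x,y)$. The *strength* of a pair is the distance of its potential from the additive functions,

$$\alpha_{ij}=\min_{f,g}\|\phi_{ij}(x,y)-f(x)-g(y)\|_2 .$$

It does not depend on the representation (1.1). The target is the graph $G=\{\{i,j\}:\alpha_{ij}>0\}$.

For finite alphabets, Klivans and Meka (2017) showed that a number of observations logarithmic in $p$ suffices whenever the width $\lambda$, the total interaction at a node, is bounded. Wu, Sanghavi and Dimakis (2019) improved their bound to $e^{O(\lambda)}k^4\omega^{-4}\log(pk/\delta)$, where every edge's centered potential has an entry of size at least $\omega$; see also Vuffray, Misra and Lokhov (2020). For continuous variables, there are guarantees for forests (Liu et al., 2011), for potentials in a known finite-dimensional space (Shah, Shah and Wornell, 2021), and for certain nonparametric conditional models (Suggala, Kolar and Ravikumar, 2017). These methods read the graph off estimated densities or potentials. General conditional independence tests avoid that step, but their cost grows with the range of the conditioning variables (Canonne et al., 2018). To our knowledge, the minimax sample size in terms of $\alpha$ has not been determined in either setting.

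Fix a pair, write $X=X_i$ and $Y=X_j$, and let $Z$ collect the remaining variables. The conditional density of $(X,Y)$ given $Z=z$ is $\pi(x,y\mid z)=e^{h(x,y,z)}/\iint e^{h(\cdot,\cdot,z)}$, where

$$h(x,y,z)=\phi_i(x)+\phi_j(y)+\phi_{ij}(x,y)+\sum_{m\ne i,j}\{\phi_{im}(x,z_m)+\phi_{jm}(y,z_m)\}.$$

Its marginals $\pi_1(x\mid z)$ and $\pi_2(y\mid z)$ are nuisance functions. We detect the edge through the kernel

$$\Gamma(x,y)=\mathrm E[\pi(x,y\mid Z)-\pi_1(x\mid Z)\pi_2(y\mid Z)].$$

For general distributions, averaging over $Z$ can hide conditional dependence. We show that this cannot happen in (1.1).

Let $\eta=(\eta_1,\eta_2)$ be any candidates for the nuisance functions. Given an observation, draw $X'\sim\eta_1(\cdot\mid Z)$ and $Y'\sim\eta_2(\cdot\mid Z)$ independently. Let $Q_+$ be the density of an equal mixture of $(X,Y)$ and $(X',Y')$. Let $Q_-$ be the density of an equal mixture of $(X,Y')$ and $(X',Y)$. Conditioning on $Z$ gives

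$$2(Q_+-Q_-)=\Gamma+b(\eta),\qquad b(\eta)(x,y)=\mathrm E\big[(\pi_1-\eta_1)(x\mid Z)\,(\pi_2-\eta_2)(y\mid Z)\big].\tag{1.2}$$

The bias $b$ is a product of errors, so the comparison is Neyman orthogonal. Products of residuals were used to test conditional independence by Shah and Peters (2020) and Lundborg, Shah and Peters (2022). Shi et al. (2021) resample both variables. As in Chernozhukov et al. (2017), we fit $\eta$ on separate data, and we use the bound

$$\|b(\eta)\|_2\le\big(\mathrm E\|\pi_1-\eta_1\|_2^2\big)^{1/2}\big(\mathrm E\|\pi_2-\eta_2\|_2^2\big)^{1/2}.\tag{1.3}$$

This bound suffices for smooth potentials. It does not suffice for arbitrary potentials on a large alphabet, because most entries of a potential are never observed when $N\ll k^2$. There we bound $b$ one column at a time. Each column correlates the first error with a single scalar function of $Z$, and these scalar functions have the complexity of only $k+\log p$ parameters.

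## 2. Algorithm and Result

The procedure uses the constants $\lambda$ and $s$ of Assumption 2.1 below. Let $p\ge2$, $0<\delta\le1/4$, $L=\log(p/\delta)$ and $n=\lfloor N/9\rfloor$. On a finite alphabet, a *cell* is a point of $\Omega^2$. On the interval, put

$$s_0=\lceil s\rceil-1,\qquad k=\big\lceil(n/\sqrt L)^{1/(2s+1)}\big\rceil+s_0,$$

and divide $\Omega^2$ into $k^2$ equal square cells. In both cases define

$$\varepsilon^2=\frac{k\sqrt L+L}{n},\qquad \rho^2=\frac{k+L}{n},\qquad M=4e^{8\lambda},\qquad r=\Big\lceil\frac{Mn}{k^2}\Big\rceil .$$

If $n=0$ or $\varepsilon>1/2$, we return the empty graph. Otherwise we apply the following steps to every pair.

> **Algorithm: Edge Detection with Orthogonal Scores**
>
> **Step 1.** Compute $\hat\eta$ from the first $n$ observations, by the appropriate rule below.
>
> **Step 2.** Form $4r$ independent batches, indexed by $a\in\{1,2\}$, $l\le r$ and a sign. Batch $(a,l,\pm)$ consists of a Poisson$(n/r)$ number of draws from $Q_\pm$, taken at $\eta=\hat\eta$. Each draw uses a fresh observation. If the observations run out, report no edge.
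>
> **Step 3.** For each cell $c$, put
> $$W_{al}(c)=1\{\text{batch }(a,l,+)\text{ hits }c\}-1\{\text{batch }(a,l,-)\text{ hits }c\},$$
> and let $H_a=\sum_lW_{al}$. Include the pair in $\hat G$ if
> $$T:=\frac{k^2}{n^2}\sum_cH_1(c)H_2(c)>C_0\varepsilon^2,$$
> where $C_0$ depends only on $\lambda$ and $s$.

To describe Step 1, let $V=\mathbb R^k$ on a finite alphabet. On the interval, let $V$ be the piecewise polynomials of degree at most $s_0$ on $\lceil\sqrt k\rceil$ equal pieces. Define classes of functions of $z$ by

$$\mathcal A_\Lambda=\Big\{c+\sum_mf_m(z_m):f_m\in V,\ |c|+\sum_m\|f_m\|_\infty\le\Lambda\Big\},$$

$$\mathcal E_\Lambda=\overline{\mathrm{conv}}\{e^a:a\in\mathcal A_\Lambda\},\qquad \mathcal G_\Lambda=\{e_1/e_2:e_1,e_2\in\mathcal E_\Lambda\}.$$

Write $\mathbb E_n$ for the average over the first $n$ observations.

*Balancing, for a finite alphabet.* Let $U=\{u\in\mathbb R^k:\|u\|_2\le1,\ \|u\|_\infty\le1/\rho\}$. Among conditional densities with $\eta_1(x\mid\cdot)\in\mathcal G_{2\lambda}$ for every $x$, choose $\hat\eta_1$ to minimize

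$$\sup_{u\in U,\ g\in\mathcal G_{2\lambda}}\Big|\mathbb E_n\big[\{u(X)-\langle u,\eta_1(\cdot\mid Z)\rangle\}\,g(Z)\big]\Big|.\tag{2.1}$$

A minimizer exists by compactness. Choose $\hat\eta_2$ in the same way. Criteria of this type appear in minimax balancing (Hirshberg and Wager, 2021) and in multiaccurate prediction (Hébert-Johnson et al., 2018).

*Conditional likelihood, for the interval.* For a collection $\theta$ of functions in $V\otimes V$, put

$$h_\theta=\theta_0(x,y)+\sum_m\{\theta_{1m}(x,z_m)+\theta_{2m}(y,z_m)\},\qquad \pi_\theta=\frac{e^{h_\theta}}{\iint e^{h_\theta}},\qquad \ell_\theta=-\log\pi_\theta .$$

A norm of $\theta$ will always mean the sum of the norms of its components. For a component, rescale each polynomial piece to $[0,1]^2$, sum the absolute values of its coefficients, and let $\|\cdot\|_*$ be the largest such sum. This norm dominates $\|\cdot\|_\infty$. Let $\hat\theta$ minimize $\mathbb E_n\ell_\theta$, to within $\rho$, over $\Theta=\{\|\theta\|_*\le2\lambda\}$. Take $\hat\eta$ to be the two marginals of $\pi_{\hat\theta}$.

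**Assumption 2.1.** Model (1.1) holds together with one of the following conditions.

(a) $\Omega=\{1,\dots,k\}$, and $|\phi_i(x)|+\sum_{j\ne i}\max_y|\phi_{ij}(x,y)|\le\lambda$ for all $i$ and $x$.

(b) $\Omega=[0,1]$, $s>0$, and $\|\phi_i\|_{C^s}+\sum_{j\ne i}\|\phi_{ij}\|_{C^s}\le\lambda$ for all $i$. Here $\|\cdot\|_{C^s}$ is the sum of the supremum norms of all derivatives of order at most $s_0$ and the $(s-s_0)$-Hölder seminorms of those of order $s_0$.

**Comment 2.1 (Scope of the conditions).** Condition (a) is the width condition of Wu, Sanghavi and Dimakis (2019). We assume no degree bound, correlation decay or incoherence. Our constants are exponential in $\lambda$, which is unavoidable already for binary variables (Santhanam and Wainwright, 2012). We do not optimize the constant in that exponent.

**Theorem 2.1.** *Define*

$$N^*(\alpha)=\frac{k\sqrt L+L}{\alpha^2}\ \text{ in case (a)},\qquad N^*(\alpha)=\frac{\alpha^{-1/s}\sqrt L+L}{\alpha^2}\ \text{ in case (b)}.$$

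*There are positive constants $C_1,c_1,\alpha_0$, depending only on $\lambda$ and, in case (b), on $s$, with $C_1\le e^{O(1+\lambda)}$, such that the following hold.*

*(i) If $N\ge C_1N^*(\alpha)$, then for every model satisfying Assumption 2.1, with probability at least $1-\delta$,*

$$\{\{i,j\}:\alpha_{ij}\ge\alpha\}\subseteq\hat G\subseteq G .$$

*In particular, $\hat G=G$ if every edge has strength at least $\alpha$.*

*(ii) Let $\alpha\le\alpha_0$. Suppose a procedure recovers $G$ with probability at least $1-\delta$ in every such model whose edges all have strength at least $\alpha$. Then $N\ge c_1N^*(\alpha)$.*

The proof is in the appendix. The lower bound uses models with at most one edge, located among $\lfloor p/2\rfloor$ known disjoint pairs. Recovering an arbitrary graph therefore has the same order of cost as testing those pairs for marginal independence. By comparison, estimating just one potential to accuracy $\alpha$ takes order $k^2/\alpha^2$ observations in case (a), and order $\alpha^{-2-2/s}$ in case (b).

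For edges whose largest entry $\omega$ is comparable to $\alpha$, part (i) replaces the earlier factor $k^4\alpha^{-4}$ by $k\alpha^{-2}$. Every edge has strength at least $\omega/k$, so $C_1(k^3\sqrt L+k^2L)/\omega^2$ observations also suffice under the earlier edge condition. We make no optimality claim under that condition.

## 3. Accounting for the Cost of Computation

Steps 2 and 3 are fast, and conditional likelihood is a convex problem. We do not know how to minimize (2.1) efficiently, so we give a convex substitute.

For a matrix $F$, the factorization norm $\gamma_2(F)$ is the least value of $\max_x|u_x|\max_y|v_y|$ over representations $F(x,y)=u_x^\top v_y$. It dominates $\|F\|_\infty$ and is computable by semidefinite programming. By Grothendieck's inequality, its unit ball lies in twice the convex hull of the rank-one sign matrices; see Srebro and Shraibman (2005), who use this fact to prove generalization bounds. On a finite alphabet we may fit the conditional likelihood over

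$$\Theta_{\Lambda,R}=\{\theta:\|\theta\|_\infty\le\Lambda,\ \gamma_2(\theta)\le R\}.$$

**Theorem 3.1.** *The following guarantees are attained in time polynomial in $p$, $k$ and $N$.*

*(i) The guarantee of Theorem 2.1(i) in case (b).*

*(ii) The guarantee of Theorem 2.1(i) in case (a), provided that $\|\phi_i\|_\infty+\sum_j\gamma_2(\phi_{ij})\le\lambda$ for all $i$.*

*(iii) For each fixed $\lambda$ and $\alpha$, recovery of $G$ with probability at least $1-\delta$ from $C(\lambda,\alpha)(k\sqrt L+L)$ observations, in every model of case (a) whose edges all have strength at least $\alpha$.*

Part (ii) covers Potts potentials and inner products of bounded embeddings of any dimension. Part (iii) needs no such structure and has the optimal dependence on $k$, $p$ and $\delta$. The degree of its running-time polynomial is absolute, but its constants come from a regularity lemma and are very large. It remains open whether the optimal dependence on $\alpha$ can also be attained efficiently for arbitrary potentials.

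## Appendix A. Proofs

### Notation

Except in the proof of Theorem 3.1(iii), $C$ denotes changing constants of size at most $e^{O(1+\lambda)}$, where the implied constant may depend on $s$. A bar denotes averaging over cells, which does nothing in case (a). We write $|\cdot|$ for the unnormalized Euclidean norm. An event is *likely* if its probability is at least $1-e^{-4L}$. Put $B=e^{4\lambda}$. Since $|h|\le2\lambda$, the densities $\pi,\pi_1,\pi_2$ take values in $[1/B,B]$.

We use three standard facts. For the last two, see Boucheron, Lugosi and Massart (2013, Chapters 6, 11 and 12).

**(F1)** The unit ball of a $d$-dimensional normed space lies in twice the convex hull of at most $5^d$ of its points, namely a $1/2$-net.

**(F2)** Suppose the functions in a class are bounded by $A$ and have variance at most $v$. By symmetrization and the Talagrand–Bousquet inequality, with probability at least $1-e^{-t}$, the quantity $\sup_f|(\mathbb E_n-\mathrm E)f|$ is at most an absolute multiple of

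$$\mathrm E\sup_f|\mathbb E_n\sigma f|+\sqrt{vt/n}+At/n,$$

where $\sigma$ denotes independent random signs.

**(F3)** A convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/8}$.

### Proof of Theorem 2.1

For part (i) we may assume $\alpha\le\lambda$ when proving the first inclusion, since no strength exceeds $\lambda$. The second inclusion is trivial if the procedure returns the empty graph at the outset. We have $\rho\le\varepsilon$, and in case (b) the choice of $k$ gives

$$k^{-2s}\le\varepsilon^2\le C\big\{(\sqrt L/n)^{2s/(2s+1)}+L/n\big\}.$$

It therefore suffices to assume $\varepsilon\le1/2$ and to show that $\hat G$ contains no non-edge and contains every pair with $\alpha_{ij}\ge C\varepsilon$.

**Step 1 (Main step).** Fix a pair and let $\gamma=\|\bar Q_+-\bar Q_-\|_2$. Steps 2–5 show that, on the intersection of at most six likely events,

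$$\Gamma=0\ \text{ if }\alpha_{ij}=0,\qquad \|\bar\Gamma\|_2\ge\alpha_{ij}/C-C\varepsilon,\tag{A.1}$$

$$\|\bar b(\hat\eta)\|_2\le C\varepsilon,\tag{A.2}$$

$$\gamma^2/15-C\varepsilon^2\le T\le2\gamma^2+C\varepsilon^2.\tag{A.3}$$

By (1.2), a non-edge has $\gamma\le C\varepsilon$, so $T\le C_0\varepsilon^2$ for a suitable $C_0$. Every pair has $\gamma\ge\alpha_{ij}/C-C\varepsilon$, so $T>C_0\varepsilon^2$ once $\alpha_{ij}/\varepsilon$ exceeds a large enough constant. The failure probability over all pairs is at most $3p^2e^{-4L}\le\delta$. This gives part (i).

**Step 2 (Proof of (A.1)).** If $\phi_{ij}$ is additive, then $\pi=\pi_1\pi_2$ and $\Gamma=0$. Otherwise let $\phi^\circ$ be the component of $\phi_{ij}$ orthogonal to the additive functions, so that $\|\phi^\circ\|_2=\alpha_{ij}$.

Fix $z$, and put $D=\pi-\pi_1\pi_2$ and $w=\log\{\pi/(\pi_1\pi_2)\}$. Both marginals of $D$ vanish, and $w-\phi^\circ$ is additive in $(x,y)$. The inequality $(a-a')\log(a/a')\ge\min(a,a')\log^2(a/a')$ then gives

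$$\langle\phi^\circ,D\rangle=\langle w,D\rangle\ge B^{-2}\|w\|_2^2\ge B^{-2}\alpha_{ij}^2.$$

Averaging over $Z$ and applying Cauchy–Schwarz, we obtain

$$\|\Gamma\|_2\ge B^{-2}\alpha_{ij}.\tag{A.4}$$

This settles case (a).

In case (b), $\|h(\cdot,\cdot,z)\|_{C^s}\le2\lambda$. The $C^s$ norm is submultiplicative up to a constant and does not increase under averaging. Hence $\|\Gamma\|_{C^s}\le C$.

We now use a binning argument from goodness-of-fit testing (Ingster, 1987; Arias-Castro, Pelletier and Saligrama, 2018). Cover the square by blocks of $(s_0+1)\times(s_0+1)$ cells, with each cell in at most four blocks. A univariate polynomial of degree at most $s_0$ with zero averages on $s_0+1$ disjoint intervals has $s_0+1$ roots, and so vanishes. By taking tensor products, cell averaging on a block $S$ is injective on polynomials $P$ of degree at most $s_0$ in each variable. Rescaling gives $\|P1_S\|_2\le C\|\bar P1_S\|_2$. Applying this to the Taylor polynomial of $\Gamma$ yields

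$$\|\Gamma1_S\|_2\le C\|\bar\Gamma1_S\|_2+Ck^{-s}\|1_S\|_2 .$$

Squaring and summing over blocks gives $\|\Gamma\|_2\le C\|\bar\Gamma\|_2+Ck^{-s}$. Together with (A.4), this proves (A.1).

**Step 3 (Proof of (A.2) in case (a)).** We first bound the complexity of the scalar classes.

**Lemma A.1.** *Fix points $z_1,\dots,z_n$ and a vector $w\in\mathbb R^n$, and let $\mathcal R(\mathcal C)=\mathrm E_\sigma\sup_{f\in\mathcal C}|\sum_t\sigma_tw_tf(z_t)|$. For each of the classes $\log\mathcal E_\Lambda$, $\mathcal G_\Lambda$ and $\mathcal G_\Lambda\cdot\mathcal G_\Lambda$,*

$$\mathcal R(\mathcal C)\le e^{O(1+\Lambda)}|w|\sqrt{k+\log p}.$$

*Proof.* By (F1), $\mathcal A_\Lambda$ lies in $2\Lambda$ times the convex hull of at most $pe^{O(k)}$ functions bounded by one. The maximal inequality for finitely many sub-Gaussian variables gives the bound for $\mathcal A_\Lambda$.

For Lipschitz $\varphi$, apply the contraction principle to the maps $x\mapsto w_t\{\varphi(x/w_t)-\varphi(0)\}$, omitting zero weights. It gives

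$$\mathcal R(\varphi\circ\mathcal C)\le2\,\mathrm{Lip}(\varphi)\,\mathcal R(\mathcal C)+|\varphi(0)|\,|w|.$$

Also, $\mathcal R$ is subadditive and is unchanged by taking closed convex hulls. On the relevant bounded ranges, $\exp$ and $\log$ agree with functions whose Lipschitz constants and suprema are $e^{O(1+\Lambda)}$. The bound therefore passes to $\mathcal E_\Lambda$ and then to $\log\mathcal E_\Lambda$. The other two classes are exponentials of signed sums of two or four members of $\log\mathcal E_\Lambda$. ∎

Write $\mathcal G=\mathcal G_{2\lambda}$, whose members take values in $[1/B,B]$, and define

$$\Delta=\sup_{u\in U,\,g\in\mathcal G}|(\mathbb E_n-\mathrm E)u(X)g(Z)|+\sup_{g,g'\in\mathcal G}|(\mathbb E_n-\mathrm E)g(Z)g'(Z)|.$$

By Lemma A.1 and (F2), the second term is at most $C\rho$ on a likely event.

For the first term, fix $u\in U$. We have $\mathrm Eu(X)^2\le B$ and $|ug|\le B/\rho$. Apply Lemma A.1 conditionally on the data, with the observed values of $u(X)$ as weights. Then (F2), with $t=k\log5+4L$, gives

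$$\sup_g|(\mathbb E_n-\mathrm E)ug|\le C\Big(\rho+\sqrt{\frac tn}+\frac{t}{n\rho}\Big)\le C\rho$$

with probability at least $1-5^{-k}e^{-4L}$. The left side is a seminorm in $u$, and $U$ is the unit ball of a norm on $\mathbb R^k$. By (F1) and a union bound, the first term is also at most $C\rho$ on a likely event. Thus $\Delta\le C\rho$.

For each $(x,y)$, Assumption 2.1(a) gives $h(x,y,\cdot)\in\mathcal A_{2\lambda}$. It follows that every $\pi_1(x\mid\cdot)$ and every $\pi_2(y\mid\cdot)$ belongs to $\mathcal G$. In particular, $\pi_1$ is feasible in (2.1).

Since $\|u\|_1\le1$ on $U$, criterion (2.1) differs from its population version by at most $\Delta$ at every feasible $\eta_1$. The population version vanishes at $\pi_1$. Hence the vectors

$$v_g(x)=\mathrm E[(\pi_1-\hat\eta_1)(x\mid Z)\,g(Z)],\qquad g\in\mathcal G,$$

satisfy $|\langle u,v_g\rangle|\le2\Delta$ for all $u\in U$. They also satisfy $\|v_g\|_\infty\le B^2$. If $\|v_g\|_2\ge B^2\rho$, then $v_g/\|v_g\|_2\in U$, and so $\|v_g\|_2\le2\Delta$. In either case, $\|v_g\|_2\le C\rho$. Finally,

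$$b(\hat\eta)(\cdot,y)=v_{\pi_2(y\mid\cdot)}-v_{\hat\eta_2(y\mid\cdot)}.\tag{A.5}$$

Every column of $b(\hat\eta)$ thus has norm at most $C\rho$, which proves (A.2).

**Step 4 (Proof of (A.2) in case (b)).** The space $V\otimes V$ has dimension $O(k)$. By (F1), the functions $h_\theta$, $\theta\in\Theta$, lie in $4\lambda$ times the convex hull of at most $pe^{O(k)}$ functions bounded by one. The functions $\log\iint e^{h_\theta}$ lie in $\log\mathcal E_{2\lambda}$. Lemma A.1 and (F2) therefore give, on a likely event,

$$\sup_{\theta\in\Theta}|(\mathbb E_n-\mathrm E)\ell_\theta|\le C\rho.\tag{A.6}$$

On each piece, replace each potential by its Taylor polynomial at the lower left corner. This produces $\theta^*\in\Theta$ with $\|h_{\theta^*}-h\|_\infty\le Ck^{-s/2}$. Put $D=h_{\theta^*}-h$. For each $z$, Hoeffding's lemma gives

$$\mathrm{KL}(\pi\,\|\,\pi_{\theta^*})=\log\mathrm E_\pi e^{D-\mathrm E_\pi D}\le\|D\|_\infty^2/2\le Ck^{-s}.$$

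Comparing $\hat\theta$ with $\theta^*$ through (A.6), we get $\mathrm E\,\mathrm{KL}(\pi\,\|\,\pi_{\hat\theta})\le C(\rho+k^{-s})$. Both densities are at most $B$, so

$$\|\pi-\pi_{\hat\theta}\|_2^2\le4B\|\sqrt\pi-\sqrt{\pi_{\hat\theta}}\|_2^2\le4B\,\mathrm{KL}(\pi\,\|\,\pi_{\hat\theta}).$$

Marginalizing and cell averaging are contractions in $L^2$. Hence (1.3) gives $\|\bar b(\hat\eta)\|_2\le C(\rho+k^{-s})\le C\varepsilon$.

**Step 5 (Proof of (A.3)).** Condition on the first $n$ observations. The batches require a Poisson$(4n)$ number of further observations. This exceeds $8n$ with probability at most $e^{-n}\le e^{-4L}$. Up to that event, we may assume an unlimited supply.

Put $\kappa=n/(rk^2)\le1/M$. The cell counts in the batches are independent Poisson variables with means $\kappa\bar Q_\pm(c)\le1$. Thus all the variables $W_{al}(c)$ are independent, and

$$\nu(c):=\mathrm EH_a(c)=r\big(e^{-\kappa\bar Q_-(c)}-e^{-\kappa\bar Q_+(c)}\big).$$

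By the mean value theorem,

$$e^{-2}\gamma^2\le k^2n^{-2}|\nu|^2\le\gamma^2.\tag{A.7}$$

We also have $|H_a(c)|\le r$ and $\mathrm{Var}\,H_a(c)\le v:=2Mn/k^2\le2r$. Decompose

$$H_1^\top H_2-|\nu|^2=H_1^\top(H_2-\nu)+\nu^\top(H_1-\nu).$$

Apply Bernstein's inequality to each term as a sum over $(l,c)$, conditioning on $H_1$ for the first. On two likely events,

$$\big|H_1^\top H_2-|\nu|^2\big|\le C\big\{\sqrt{vL}\,(|H_1|+|\nu|)+rL\big\}.$$

The function $|H_1-\nu|$ is convex and $\sqrt r$-Lipschitz in the $W_{1l}(c)$, and its mean is at most $k\sqrt v$. By (F3), $|H_1|\le|\nu|+k\sqrt v+C\sqrt{rL}$ on a likely event. Using $v\le2r$, we conclude that

$$\big|H_1^\top H_2-|\nu|^2\big|\le\tfrac12|\nu|^2+C(vk\sqrt L+rL).$$

Since $r\le1+Mn/k^2$,

$$\frac{k^2}{n^2}(vk\sqrt L+rL)\le\frac{2Mk\sqrt L}{n}+\frac{ML}{n}+\frac{k^2L}{n^2}\le C\varepsilon^2 .$$

Together with (A.7), this proves (A.3).

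**Step 6 (Proof of part (ii)).** We use random sign perturbations, following Ingster (1987) and Paninski (2008). Choose functions $\chi_1,\dots,\chi_K$ on $\Omega$ with disjoint supports, mean zero, $|\chi_a|\le1$ and $\|\chi_a\|_2^2=v_0/K$, as follows.

- In case (a), take $K=\lfloor k/2\rfloor$ and $\chi_a=1_{\{2a-1\}}-1_{\{2a\}}$. Then $v_0\ge2/3$.
- In case (b), take $K=\lfloor c\alpha^{-1/s}\rfloor$ and $\chi_a(x)=\chi(Kx-a+1)$. Here $\chi$ is a fixed nonzero smooth function with mean zero, bounded by one and supported in $(0,1)$. Then $v_0=\|\chi\|_2^2$.

For $\sigma\in\{\pm1\}^{K\times K}$, define

$$f_\sigma(x,y)=\frac{3\alpha}{2v_0}\sum_{a,a'}\sigma_{aa'}\chi_a(x)\chi_{a'}(y).$$

This function is orthogonal to the additive functions and has norm $3\alpha/2$. For small $\alpha_0$ we have $|f_\sigma|\le1/2$, so $1+f_\sigma$ is a density. Its potential $\log(1+f_\sigma)$ has strength at least

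$$\frac{\langle\log(1+f_\sigma),f_\sigma\rangle}{\|f_\sigma\|_2}\ge\frac23\|f_\sigma\|_2=\alpha .$$

In case (a), the potential is bounded by $\lambda$ if $\alpha_0$ is small. In case (b), $\|f_\sigma\|_{C^s}=O(\alpha K^s)=O(c^s)$. For small $c$, the power series of the logarithm then gives $\|\log(1+f_\sigma)\|_{C^s}\le\lambda$. We take $\alpha_0$ small enough that $K\ge1$.

Let the null model be uniform on $\Omega^p$. For the alternative, choose one of $J=\lfloor p/2\rfloor$ disjoint pairs uniformly, choose $\sigma$ uniformly, and give that pair density $1+f_\sigma$. The likelihood ratio of the resulting mixture is $S=J^{-1}\sum_{l\le J}S_l$. Under the null, the $S_l$ are independent with mean one. With $t=9N\alpha^2/4$,

$$\mathrm E_0S_l^2=\mathrm E_{\sigma,\sigma'}(1+\langle f_\sigma,f_{\sigma'}\rangle)^N\le\cosh(t/K^2)^{K^2}\le\exp\min\Big\{t,\frac{t^2}{2K^2}\Big\}.$$

Let $A$ be the event that the procedure reports a nonempty graph. Its accuracy and Cauchy–Schwarz imply

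$$\tfrac12\le1-2\delta\le\mathrm E_0[(S-1)1_A]\le\sqrt{\delta(\mathrm E_0S_1^2-1)/J}.$$

Since $J\ge p/3$, we get $\mathrm E_0S_1^2\ge1+p/(12\delta)\ge e^{L/12}$. Therefore $t\ge\max\{L/12,\ K\sqrt{L/6}\}$, which gives $N\ge c_1N^*(\alpha)$. ∎

### Proof of Theorem 3.1

All the programs below minimize a convex Lipschitz function over a bounded set described by polynomially many linear or semidefinite constraints. They can be solved to inverse polynomial accuracy in polynomial time.

For part (i), quadrature evaluates the required two-dimensional integrals to that accuracy. The test uses only the averages of $\hat\eta_1$ and $\hat\eta_2$ over the $k$ intervals. Replacing these by probability densities within $\rho$ of them preserves (A.2) and the bound $\bar Q_\pm\le M$.

For the remaining parts, Grothendieck's inequality places every $h_\theta$, $\theta\in\Theta_{\Lambda,R}$, in $2R$ times the convex hull of at most $2p4^k$ sign functions. As in Step 4, on a likely event,

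$$\sup_{\theta\in\Theta_{\Lambda,R}}|(\mathbb E_n-\mathrm E)\ell_\theta|\le e^{O(1+\Lambda)}(1+R)\rho.\tag{A.8}$$

In part (ii), $h=h_\theta$ for some $\theta\in\Theta_{2\lambda,2\lambda}$. Step 4 then applies to this class with no approximation error, and the rest of the proof is unchanged.

We turn to part (iii). Constants may now depend on $\lambda$ and $\alpha$, but not on $k$, $p$ or $\delta$.

**Step 1 (Preliminaries).** The inequality $\alpha_{ij}^2\le\lambda\int\max_y|\phi_{ij}(x,y)|\,dx$ shows that all degrees are at most $d=\lambda^2/\alpha^2$. Center the rows and columns of each potential, moving the means into the node potentials. Non-edges now have zero potential, edges have potential bounded by $4\lambda$, and nodes have potential bounded by $\lambda$. Put $\Lambda=2\lambda+8\lambda d$. The supremum norms at any node sum to at most $\Lambda/2$.

Call $\prod_mf_m(x_m)$ a *product function* if all $|f_m|\le1$. Let $\|F\|_\otimes$ be the least sum of absolute coefficients in an expansion of $F$ into product functions. This norm is submultiplicative. We have $\|h_\theta\|_\otimes\le2R$ on $\Theta_{\Lambda,R}$, and the members of $\mathcal E_\Lambda$ have norm at most $e^\Lambda$.

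Approximate $\log x$ and $1/x$ by polynomials on $[e^{-\Lambda},e^\Lambda]$. For every $\tau\in(0,1)$, this gives a constant $K_\tau$ such that each member of $\log\mathcal E_\Lambda$, $\mathcal G_\Lambda$ or $\mathcal G_\Lambda\cdot\mathcal G_\Lambda$ is uniformly within $\tau$ of a function with $\|\cdot\|_\otimes\le K_\tau$.

**Step 2 (A surrogate model).** We claim that for every $\zeta>0$ there is a constant $R(\zeta)$ with the following property. Some distribution, with expectation $\tilde{\mathrm E}$, has conditional density $\pi_{\tilde\theta}$ for $(X,Y)$ given $Z$, where $\tilde\theta\in\Theta_{\Lambda,R(\zeta)}$, and satisfies

$$|(\mathrm E-\tilde{\mathrm E})F|\le\zeta\|F\|_\otimes\ \text{ for all }F,\qquad|(\mathrm E-\tilde{\mathrm E})h_{\tilde\theta}|\le\zeta .\tag{A.9}$$

We use Szemerédi's regularity lemma in the following form (see Lovász and Szegedy, 2007). Given $\xi>0$ and a matrix $\psi$ with entries in $[0,e^{4\lambda}]$, its rows and columns can each be partitioned into at most $q=q(\xi,\lambda)$ classes so that the matrix $\tilde\psi$ of block averages satisfies

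$$\sum_{\text{blocks }S}\ \sup_{|f|,|g|\le1}\Big|\iint_S(\psi-\tilde\psi)(x,y)f(x)g(y)\Big|\le\xi.$$

Indeed, if this fails, refining by the maximizing sign functions increases $\|\tilde\psi\|_2^2$ by more than $\xi^2$. That can happen at most $e^{8\lambda}/\xi^2$ times.

Apply the lemma to $\psi=e^\phi$ on each of the at most $2d$ edges meeting $\{i,j\}$. Replace these potentials, one at a time, by $\log\tilde\psi$. No supremum norm increases. A matrix with at most $q$ distinct rows satisfies $\gamma_2\le\sqrt q\,\|\cdot\|_\infty$. Hence the final model has $\tilde\theta\in\Theta_{\Lambda,\Lambda\sqrt q}$.

Consider one replacement, and condition on all variables except the two endpoints of that edge. Their conditional density before the replacement has the form $\psi(x,y)f(x)g(y)$, with $\|f\|_\infty\|g\|_\infty\le e^{2\Lambda}$. Suppose that, under this conditioning, $F$ is the product of a function of $x$, a function of $y$ and a function constant on blocks, each bounded by one. Then replacing $\psi$ by $\tilde\psi$ changes the integral of $F$ by at most $e^{2\Lambda}\xi$. The same holds for $F=1$. After averaging over the other variables and renormalizing, the expectation of $F$ therefore changes by at most $2e^{2\Lambda}\xi$.

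At every replacement, all product functions have the required form. So does each node or edge potential of the final model, after division by $4\lambda$: it is either constant on the blocks in question or depends on at most one of the two endpoints. Summing over replacements and taking $\xi$ small proves (A.9).

**Step 3 (Choice of the radius).** Fix a small constant $\tau$, and define

$$R_1=1,\qquad\zeta_l=\frac{\tau}{2R_l+K_\tau},\qquad R_{l+1}=R_l+R(\zeta_l).$$

For $l\le\lceil4\Lambda/\tau\rceil+1$, minimize $\mathbb E_n\ell_\theta$ over $\Theta_{\Lambda,R_l}$ to within $\tau$, and call the attained value $v_l$. Since $|\ell_\theta|\le2\Lambda$, some $l\le\lceil4\Lambda/\tau\rceil$ has $v_l\le v_{l+1}+\tau$. The procedure uses the solution $\hat\theta$ at the first such $l$, and takes $\hat\eta$ to be the marginals of $\pi_{\hat\theta}$.

If $n$ is a sufficiently large constant multiple of $k+L$, the bound (A.8) is at most $\tau$ on the largest of these classes. Take the surrogate from Step 2 with $\zeta=\zeta_l$. Its parameter lies in $\Theta_{\Lambda,R_{l+1}}$, so

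$$\mathrm E\ell_{\hat\theta}\le v_l+\tau\le v_{l+1}+2\tau\le\mathrm E\ell_{\tilde\theta}+4\tau.$$

By Step 1 and (A.9), replacing $\mathrm E$ by $\tilde{\mathrm E}$ changes each of these two expected losses by at most $3\tau$. Hence

$$\tilde{\mathrm E}\,\mathrm{KL}(\pi_{\tilde\theta}\,\|\,\pi_{\hat\theta})\le10\tau.\tag{A.10}$$

**Step 4 (The bias).** For $\|u\|_\infty\le1$ and $g\in\mathcal G_\Lambda$, let

$$F=\{u(X)-\langle u,\hat\eta_1(\cdot\mid Z)\rangle\}\,g(Z).$$

By (A.10) and Pinsker's inequality, $|\tilde{\mathrm E}F|\le e^{2\Lambda}\sqrt{20\tau}$. By Step 1, $F$ is uniformly within $2\tau$ of a function with $\|\cdot\|_\otimes\le2K_\tau$. Thus (A.9) gives $|(\mathrm E-\tilde{\mathrm E})F|\le6\tau$.

Since $\mathrm EF=\langle u,v_g\rangle$, we obtain $\|v_g\|_1\le e^{2\Lambda}\sqrt{20\tau}+6\tau$. Also $|b(\hat\eta)|\le e^{4\Lambda}$, so (A.5) yields

$$\|b(\hat\eta)\|_2^2\le2e^{4\Lambda}\big(e^{2\Lambda}\sqrt{20\tau}+6\tau\big).$$

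Put $a=B^{-2}\alpha$, and choose $\tau$ so that this bound is at most $(a/20)^2$. Run Steps 2 and 3 of the algorithm with $M=e^{4\Lambda}$ and threshold $a^2/200$. By (1.2), (A.3) and (A.4), a non-edge has $T\le a^2/800+C\varepsilon^2$, and an edge has $T\ge a^2/70-C\varepsilon^2$. The threshold separates these once $N\ge C(\lambda,\alpha)(k\sqrt L+L)$. A union bound over pairs completes the proof. ∎

## References

Arias-Castro, E., B. Pelletier and V. Saligrama (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Canonne, C., I. Diakonikolas, D. Kane and A. Stewart (2018). Testing conditional independence of discrete distributions. *STOC*.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen and W. Newey (2017). Double/debiased/Neyman machine learning of treatment effects. *American Economic Review, Papers and Proceedings*.

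Hébert-Johnson, U., M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics*.

Ingster, Yu. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*.

Klivans, A. and R. Meka (2017). Learning graphical models using multiplicative weights. *FOCS*.

Liu, H., M. Xu, H. Gu, A. Gupta, J. Lafferty and L. Wasserman (2011). Forest density estimation. *Journal of Machine Learning Research*.

Lovász, L. and B. Szegedy (2007). Szemerédi's lemma for the analyst. *Geometric and Functional Analysis*.

Lundborg, A., R. Shah and J. Peters (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *Journal of the Royal Statistical Society, Series B*.

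Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.

Santhanam, N. and M. Wainwright (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*.

Shah, A., D. Shah and G. Wornell (2021). On learning continuous pairwise Markov random fields. *AISTATS*.

Shah, R. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*.

Shi, C., T. Xu, W. Bergsma and L. Li (2021). Double generative adversarial networks for conditional independence testing. *Journal of Machine Learning Research*.

Srebro, N. and A. Shraibman (2005). Rank, trace-norm and max-norm. *COLT*.

Suggala, A., M. Kolar and P. Ravikumar (2017). The Expxorcist: nonparametric graphical models via conditional exponential densities. *NeurIPS*.

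Vuffray, M., S. Misra and A. Lokhov (2020). Efficient learning of discrete graphical models. *NeurIPS*.

Wu, S., S. Sanghavi and A. Dimakis (2019). Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*.
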